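\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xcolor,mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{mdresult}{Main Result}
\newenvironment{mainresult}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}

\newcommand{\OLGC}{\mathrm{OLGC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\eps}{\epsilon}

\title{Online Learning with Global Costs:\\ Cube-Root and Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal regret for online learning with global costs ($\OLGC_p$), the load balancing game of Even-Dar, Kleinberg, Mannor, and Mansour [COLT'09]. In each of $T$ steps an algorithm splits a job among $d$ machines, and then an adversary reveals a cost in $[0,1]$ for every machine. The $\ell_p$ norm of the algorithm's total load is compared with that of the best fixed split. Previous regret bounds grow like $\sqrt T$. For the makespan ($p=\infty$) the best of them is $O(\sqrt{T\log d})$.

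We show that $\sqrt T$ is the wrong rate for every $p>1$. For all $T\ge d\ge2$, the minimax regret is $\Theta((T/d)^{1/3})$ for the makespan and $\Theta_p(\log T)$ for $1<p<\infty$. The same rates in $T$ hold when each job must go to a single machine and only the cost of that machine is observed. Our algorithms build on the reduction of Kesselheim and Singla [COLT'20], which turns vector costs into scalar costs through the gradient of a smoothed norm. The main new ingredient is a smoothing of the makespan for which this reduction loses a factor $1+\eps$ and an additive term of only $O(1/\sqrt\eps)$.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}
\clearpage

\section{Introduction}

Online learning usually scores an algorithm by the sum of its costs. For this objective the adversarial problem is well understood: with a fixed number of actions, the optimal regret after $T$ steps is $\Theta(\sqrt T)$ (see the book~\cite{CL06}). In scheduling, however, the actions are machines, and it matters how the cost is spread among them. Even-Dar, Kleinberg, Mannor, and Mansour~\cite{EKMM09} therefore proposed to score the algorithm by a norm of the vector of machine loads.

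In this work we find the optimal regret in their model. Formally, in \emph{online learning with global costs} ($\OLGC_p$) there are $d\ge2$ machines, and an adversary fixes cost vectors $c^{(1)},\dots,c^{(T)}\in[0,1]^d$. In step $t$ the algorithm chooses $x^{(t)}\in\Delta_d$ without knowing $c^{(t)}$, and it receives a load vector $z^{(t)}$.\footnote{We write $\Delta_d$ for the probability simplex, $\odot$ for the coordinate-wise product, $e_i$ for the $i$-th unit vector, $\one$ for the all-ones vector, and $\log^*$ for the iterated logarithm. Hidden constants are absolute, except that a subscript $p$ allows them to depend on $p$.} We consider two models.
\begin{itemize}
\item With \emph{full feedback}, which is the model of~\cite{EKMM09}, the job is split. The load is $z^{(t)}=x^{(t)}\odot c^{(t)}$, and the algorithm observes $c^{(t)}$.
\item With \emph{bandit feedback}, the whole job goes to one machine $i\sim x^{(t)}$. The load is $z^{(t)}=c_i^{(t)}e_i$, and the only cost observed is $c_i^{(t)}$.
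\end{itemize}
Let $\Lambda^{(t)}:=z^{(1)}+\dots+z^{(t)}$. In both models the benchmark is the best fixed fractional split:
\[
\OPT:=\min_{x\in\Delta_d}\Big\|\sum_{t=1}^Tx\odot c^{(t)}\Big\|_p
\qquad\text{and}\qquad
\Regret:=\E\big[\|\Lambda^{(T)}\|_p\big]-\OPT .
\]
The \emph{minimax regret} is the smallest regret that an algorithm can guarantee on all cost sequences. For $p=1$ the two models are the classical experts and bandit problems. For $p>1$ an upper bound of order $\sqrt T$ has been known with full feedback since~\cite{EKMM09}, but to our knowledge the optimal rate has remained open even for two machines. We discuss the makespan first and the other norms next.

\subsection{Makespan Minimization}

The makespan, $p=\infty$, is the most studied case. Even-Dar et al.~\cite{EKMM09} obtain regret $O(\sqrt{dT})$ from Blackwell approachability, and $O(\sqrt T\log d)$ from a direct algorithm. Rakhlin, Sridharan, and Tewari~\cite{RST11} prove non-constructively that $O(\sqrt{T\log d})$ is possible. Liu, Hatano, and Takimoto~\cite{LHT20} attain this bound in polynomial time, and Kwon~\cite{Kwo20} recovers it with a different algorithm.

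Since $\sqrt{T\log d}$ is the optimal rate for the experts problem, one might expect it to be optimal here as well. Our first result shows that the true exponent is $1/3$. It combines Theorems~\ref{thm:full} and~\ref{thm:bandit} with Proposition~\ref{prop:lbinf}.

\begin{mainresult}\label{res:inf}
For $\OLGC_\infty$ with full feedback, the minimax regret is
\[
\Theta\big(\min\{T/d,\ (T/d)^{1/3}\}\big)\qquad\text{for all $T\ge1$ and $d\ge2$.}
\]
Without knowing $T$ or $\OPT$, one can guarantee regret $O(\OPT^{1/3}+1)$ with full feedback and $O(\OPT^{1/3}+\log^*d)$ with bandit feedback.
\end{mainresult}

Since $\OPT\le T/d$, the minimax regret with bandit feedback is also $\Theta((T/d)^{1/3})$ once $T\ge d(\log^*d)^3$. Thus seeing one cost per step instead of $d$, and being unable to split jobs, loses only a constant factor. We do not know whether the additive $\log^*d$ is necessary.

The closest fast rates that we know of are for stochastic costs, where Even-Dar, Mannor, and Mansour~\cite{EMM10} obtain logarithmic regret.\footnote{To our recollection, that paper also has an upper bound of order $T^{1/3}$ on the anytime regret for stochastic costs.} Main Result~\ref{res:inf} needs no stochastic assumption, and it shows that logarithmic regret for the makespan is impossible without one.

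\subsection{\texorpdfstring{$\ell_p$}{lp}-Norm Minimization}

For $1<p<\infty$, the best explicit bound is Kwon's $O(\sqrt T\cdot\max\{d^{1/p-1/2},\sqrt{\log d}\})$~\cite{Kwo20}. These norms lie between total load and makespan, but they turn out to be much easier than either. The following is proved in Theorem~\ref{thm:lp} and Proposition~\ref{prop:lbp}.

\begin{mainresult}
Let $1<p<\infty$ and $T\ge d\ge2$. For $\OLGC_p$ with full feedback, the minimax regret is $\Theta_p(\log T)$. With bandit feedback it is $O_p(d^{1/p}\log T)$ and $\Omega_p(\log T)$.
\end{mainresult}

For fixed $d$ this gives the rate for every $p$ in both models: it is $\sqrt T$ for $p=1$, $\log T$ for $1<p<\infty$, and $T^{1/3}$ for $p=\infty$. We leave open the optimal dependence on $d$ for finite $p$ with bandit feedback.

\subsection{Further Related Work}

Our starting point is the work of Kesselheim and Singla~\cite{KS20} on online learning with vector costs, where an action may load all $d$ dimensions at once. They price loads by the gradient of a smoothed norm, taken from Molinaro~\cite{Mol17}, and hand the resulting scalar costs to a no-regret algorithm. In their model sublinear regret is impossible against an adversary, and they obtain a tight competitive ratio of $O(\min\{p,\log d\})$. They mention the model of~\cite{EKMM09} as a different one and do not study it. Their method has been extended to other norms in~\cite{KMS23,KMS24}. Other learning problems with global objectives appear in~\cite{AFFT14,CHT26}.

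Most earlier algorithms for $\OLGC_p$ rely on Blackwell approachability~\cite{Bla56,BS15}. Perchet and Mannor~\cite{PM13} study when the average payoff can approach a set at rate $1/T$ rather than $1/\sqrt T$. Following the leader has logarithmic regret on curved losses~\cite{HAK07}, and Shimkin~\cite{Shi16} uses this to approach smooth sets quickly. Our bound for finite $p$ is in the same spirit. It needs its own analysis, since the target set here is a cone of unbounded curvature and we want no dependence on $d$.

We borrow three further ideas. Our potential has the form of an optimized certainty equivalent~\cite{BT07}. We estimate costs by importance weighting~\cite{ACFS02}, and for the makespan we bias the estimates downwards as in implicit exploration~\cite{KNVM14}. We also note that trading a buffer of size $W$ against an excess cost of order $1/W^2$ is familiar from the control of stochastic queues~\cite{BG02}. All proofs below are self-contained.

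\section{Our Approach via a Quadratic Surrogate Problem}\label{sec:approach}

The reduction of~\cite{KS20} charges each step the inner product of its load with $\nabla\Psi$, where $\Psi$ is a smooth approximation of the norm. It requires \emph{gradient stability}: one step may increase $\nabla\Psi$ by a factor of at most $1+\eps$. For the makespan, such a $\Psi$ has additive error $\Omega(1/\eps)$. The resulting loss of $\eps\cdot\OPT+1/\eps$ is never below $\sqrt{\OPT}$.

We keep the reduction but ask for less stability. Let $u\in\Delta_d$ be a guess for the best split. Suppose that the gradient has coordinates $u_i(1+g_i)$, where $g_i\in[-1,1]$ increases with the load of machine $i$. We play the reflection of the gradient about $u$, that is, $x_i=u_i(1-g_i)$. The charge is then $\sum_iu_i^2(1-g_i^2)c_i$. As we show next, $\OPT$ is exactly the best total loss in a scalar problem with losses $\sum_iu_i^2c_i$. So the saving $g_i^2$ is available to pay for the growth of the gradient, and it suffices that $g'\le\eps+g^2$. The extremal solution is a tangent, which climbs from $-1$ to $1$ over a distance of only $O(1/\sqrt\eps)$.

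\paragraph{The Benchmark as a Scalar Problem.}
Fix $p\in(1,\infty]$, and let $q\in[1,\infty)$ satisfy $1/p+1/q=1$. For a non-negative vector $L$, define $V(L):=\min_{x\in\Delta_d}\|x\odot L\|_p$. Thus $\OPT=V(\sum_tc^{(t)})$. The closed form and the concavity of $V$ go back to~\cite{EKMM09}.

\begin{fact}[Benchmark]\label{fact:V}
If $L$ is positive, then $V(L)=(\sum_iL_i^{-q})^{-1/q}$, and the minimum is attained by the \emph{leader} $u(L)\in\Delta_d$ with $u_i(L):=(V(L)/L_i)^q$. Moreover, for all $L\ge0$,
\begin{equation}\label{eq:scalar}
V(L)=\min_{u\in\Delta_d}\sum_iu_i^{1+1/q}L_i .
\end{equation}
In particular, $V$ is monotone and concave, and $V(L+\one)\le V(L)+1$.
\end{fact}
\begin{proof}
If some $L_i=0$, both sides of Eq.~\eqref{eq:scalar} vanish. Otherwise put $\nu:=(\sum_iL_i^{-q})^{-1/q}$. For $u\in\Delta_d$, apply H\"older's inequality to $1=\sum_iu_i$, once with exponents $(p,q)$ and once with exponents $(\frac{q+1}q,q+1)$. This gives
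\[
1\le\frac{\|u\odot L\|_p}{\nu}\qquad\text{and}\qquad1\le\Big(\frac1\nu\sum_iu_i^{1+1/q}L_i\Big)^{q/(q+1)} .
\]
Both are equalities for $u_i=(\nu/L_i)^q$.
\end{proof}

All our algorithms maintain an estimate of the total cost vector. It starts at $\hat L^{(0)}:=\one$ and is updated as $\hat L^{(t)}:=\hat L^{(t-1)}+\hat c^{(t)}$, where
\begin{equation}\label{eq:under}
0\le\hat c_i^{(t)}\le z_i^{(t)}/x_i^{(t)}\qquad(\text{with }0/0:=0).
\end{equation}
We abbreviate $V^{(t)}:=V(\hat L^{(t)})$, which is non-decreasing in $t$. Because $V$ is concave, noise in the estimates can only help. This is why bandit feedback will cost so little.

\begin{claim}\label{claim:jensen}
In both models, $\E[V^{(T)}]\le\OPT+1$ and $\E[\ln(V^{(T)}/V^{(0)})]\le\ln(1+T)$.
\end{claim}
\begin{proof}
Given the past and $x^{(t)}$, the expectation of $z_i^{(t)}$ is $x_i^{(t)}c_i^{(t)}$. Hence $\E[\hat L^{(T)}]\le\one+\sum_tc^{(t)}$. By Fact~\ref{fact:V} and Jensen's inequality, $\E[V^{(T)}]\le V(\one+\sum_tc^{(t)})$. This is at most $\OPT+1$, and also at most $V((1+T)\one)=(1+T)V^{(0)}$. The second statement follows by concavity of the logarithm.
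\end{proof}

\paragraph{A Smooth Approximation of the Makespan.}
From now until the end of \S\ref{sec:makespan}, let $p=\infty$ and $q=1$. Fix a \emph{width} $W\ge1$ and a \emph{scale} $\eta>0$. The scale will bound the load that a machine receives in one step, and the reader may think of $\eta=1$. Put $\omega:=\frac{\pi}{2(W+1)}$ and $\eps:=4/W^2$, and define
\[
g(s):=\begin{cases}\tan(\omega)\cdot\tan(\omega s/\eta)&\text{if }|s|\le\eta W,\\ \operatorname{sign}(s)&\text{otherwise,}\end{cases}
\qquad\qquad H(s):=\int_{-\infty}^s\big(1+g(r)\big)\,dr .
\]
Since $\omega W=\pi/2-\omega$, we have $g(\eta W)=1$. So $g$ is continuous, odd, and non-decreasing. Consequently $H$ is convex, non-negative, and non-decreasing, with $H(0)\le\eta W$ and $H(s)=2s$ for $s\ge\eta W$. For a guess $u\in\Delta_d$ and a \emph{level} $\theta\in\mathbb R$, our potential is
\[
\Psi(\Lambda;u,\theta):=\theta+\sum_iu_i\,H(\Lambda_i-\theta).
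\]
Its gradient in $\Lambda$ has coordinates $u_i(1+g(\Lambda_i-\theta))$. The next fact replaces gradient stability.

\begin{fact}[Reflected Stability]\label{fact:stable}
For all $s\in\mathbb R$, we have $(1-g(s))\cdot(1+g(s+\eta))\le1+\eps$.
\end{fact}
\begin{proof}
Let $I:=[-\eta W,\eta W]$. If $s$ and $s+\eta$ lie in $I$, the identity $\tan a-\tan b=\tan(a-b)(1+\tan a\tan b)$ gives
\[
g(s+\eta)-g(s)=\tan^2\omega+g(s)\,g(s+\eta).
\]
So the product equals $1+\tan^2\omega$. For general $s$, project $s$ and $s+\eta$ onto $I$, which does not change the product. Then move the two points apart inside $I$ until their distance is $\eta$, which can only increase it. Finally, $\omega\le\pi/4$ implies $\tan\omega\le4\omega/\pi\le2/W$.
\end{proof}

\paragraph{The Reflection Rule and its Surrogate Problem.}
Suppose that before each step $t$ we are given a positive guess $u^{(t)}\in\Delta_d$. The \emph{reflection rule} starts with zero load and $\theta^{(0)}:=0$. In step $t$ it does the following.
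\begin{enumerate}
\item Let $\theta^{(t)}$ be the smallest $\theta\ge\theta^{(t-1)}$ with $\sum_iu_i^{(t)}g(\Lambda_i^{(t-1)}-\theta)\le0$. Put $s_i^{(t)}:=\Lambda_i^{(t-1)}-\theta^{(t)}$.
\item Play $x^{(t)}\in\Delta_d$ with $x_i^{(t)}$ proportional to $u_i^{(t)}(1-g(s_i^{(t)}))$.
\item After receiving $z^{(t)}$, set $\hat c_i^{(t)}:=z_i^{(t)}/\max\{x_i^{(t)},u_i^{(t)}/2\}$.
\end{enumerate}
The level in Step~1 exists because the sum is continuous in $\theta$ and equals $-1$ for large $\theta$. The estimates in Step~3 satisfy Eq.~\eqref{eq:under}. The weights in Step~2 sum to at least $1$, so
\begin{equation}\label{eq:xbound}
x_i^{(t)}\le u_i^{(t)}\big(1-g(s_i^{(t)})\big)\le2u_i^{(t)} .
\end{equation}

Define the \emph{surrogate loss} of step $t$ as $f^{(t)}:=\sum_i(u_i^{(t)})^2\,\hat c_i^{(t)}$, and let $\tv(u,u'):=\sum_i(u_i'-u_i)^+$ be the total variation distance. The rule reduces the makespan to a scalar learning problem in which we pay the surrogate loss and a cost for moving the guess.

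\begin{lemma}\label{lem:reduction}
Suppose the rule runs for $n$ steps, in either model, and $z_i^{(t)}\le\eta$ for all $i$ and $t$. Then
\[
\|\Lambda^{(n)}\|_\infty~\le~(1+\eps)\sum_{t=1}^nf^{(t)}+4\eta W\sum_{t=1}^{n-1}\tv(u^{(t)},u^{(t+1)})+3\eta W .
\]
\end{lemma}
\begin{proof}
Machine $i$ receives load in step $t$ only if $x_i^{(t)}>0$, which requires $s_i^{(t)}<\eta W$. Since the level never decreases, induction gives $\Lambda_i^{(t)}-\theta^{(t)}\le\eta W+\eta\le2\eta W$ for all $i$ and $t$. Write $\Psi^{(t)}:=\Psi(\Lambda^{(t)};u^{(t)},\theta^{(t)})$, with $u^{(0)}:=u^{(1)}$. It follows that
\begin{equation}\label{eq:range}
0\le H(\Lambda_i^{(t)}-\theta^{(t)})\le4\eta W\qquad\text{and}\qquad\|\Lambda^{(t)}\|_\infty\le\Psi^{(t)}+2\eta W .
\end{equation}

We pass from $\Psi^{(t-1)}$ to $\Psi^{(t)}$ by changing one argument at a time. First replace $u^{(t-1)}$ by $u^{(t)}$. By Eq.~\eqref{eq:range}, this adds at most $4\eta W\cdot\tv(u^{(t-1)},u^{(t)})$.

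Next raise the level to $\theta^{(t)}$. The derivative of $\Psi$ in $\theta$ is $-\sum_iu_i^{(t)}g(\Lambda_i^{(t-1)}-\theta)$. By Step~1 it is negative on $[\theta^{(t-1)},\theta^{(t)})$, so the potential does not increase.

Finally add the load $z^{(t)}$. Dropping the superscript $t$, convexity of $H$ bounds the increase by
\[
\sum_iu_i\big(1+g(s_i+\eta)\big)z_i~=~\sum_iu_i\hat c_i\cdot\big(1+g(s_i+\eta)\big)\max\{x_i,u_i/2\}~\le~(1+\eps)\sum_iu_i^2\hat c_i .
\]
If the maximum is $x_i$, the last step uses Eq.~\eqref{eq:xbound} and Fact~\ref{fact:stable}. Otherwise it uses $1+g\le2$. The lemma follows by summing over $t$ and using $\Psi^{(0)}=H(0)\le\eta W$ and Eq.~\eqref{eq:range}.
\end{proof}

\section{Makespan}\label{sec:makespan}

In the surrogate problem we follow the leader. That is, we use the guess $u^{(t)}:=u(\hat L^{(t-1)})$, whose coordinates are $V^{(t-1)}/\hat L_i^{(t-1)}$. Lemma~\ref{lem:reduction} suggests a regret of about $\OPT/W^2+W$, so we want $W\approx\OPT^{1/3}$.

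Since $\OPT$ is unknown, we work in phases. Step $t$ belongs to \emph{Phase} $k\in\mathbb Z$ if $2^k\le V^{(t-1)}<2^{k+1}$. Each phase is a possibly empty interval of time. In Phase $k$ we run a fresh copy of the reflection rule, which counts only the load received during that phase, with parameters
\[
W_k:=\max\{1,2^{k/3}\}\qquad\text{and}\qquad\eta_k:=\min\{1,2^{k+2}\}.
\]
The estimate $\hat L$ is never reset. We analyze this algorithm with full feedback in \S\ref{sec:full}. For bandit feedback we add a short warm-up in \S\ref{sec:bandit}.

\subsection{Full Feedback}\label{sec:full}

\begin{theorem}\label{thm:full}
For $\OLGC_\infty$ with full feedback, the above deterministic algorithm guarantees $\|\Lambda^{(T)}\|_\infty\le\OPT+O(\OPT^{1/3}+1)$ for all $T$ simultaneously.
\end{theorem}

The uniform split has makespan at most $T/d$. Hence the theorem gives regret $O((T/d)^{1/3})$ for $T\ge d$, while for $T<d$ the uniform split itself has regret at most $T/d$. This is the minimax upper bound in Main Result~\ref{res:inf}.

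The main step is to show that the load received in a phase barely exceeds the growth of the estimated benchmark.

\begin{lemma}\label{lem:phase}
In either model, suppose Phase $k$ consists of steps $t_1,\dots,t_2$, and that $z_i^{(t)}\le\eta_k$ for all $i$ in these steps. Then
\[
\|\Lambda^{(t_2)}-\Lambda^{(t_1-1)}\|_\infty~\le~V^{(t_2)}-V^{(t_1-1)}+31\,\eta_kW_k .
\]
\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
In Phase $k$, Eq.~\eqref{eq:xbound} and $\hat L\ge\one$ give
\[
z_i^{(t)}\le x_i^{(t)}\le2u_i^{(t)}\le2V^{(t-1)}<2^{k+2}.
\]
Also $z_i^{(t)}\le1$, so Lemma~\ref{lem:phase} applies to every phase. Each non-empty phase has $2^k\le V^{(T)}$. By the triangle inequality,
\begin{equation}\label{eq:sumphases}
\|\Lambda^{(T)}\|_\infty~\le~V^{(T)}+31\Big(\sum_{k<0}2^{k+2}+\sum_{0\le k\le\log_2V^{(T)}}2^{k/3}\Big)~\le~V^{(T)}+31\Big(4+5\,(V^{(T)})^{1/3}\Big).
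\end{equation}
The algorithm is deterministic, so Claim~\ref{claim:jensen} gives $V^{(T)}\le\OPT+1$.
\end{proof}

It remains to prove Lemma~\ref{lem:phase}. For this we bound the movement and the loss of the leader.

\begin{claim}\label{claim:leader}
Let $\delta_t:=\tv(u(\hat L^{(t-1)}),u(\hat L^{(t)}))$. Then $\delta_t\le\min\{1,\ln(V^{(t)}/V^{(t-1)})\}$. If $z_i^{(t)}\le\eta$ for all $i$, then moreover
\[
f^{(t)}\le2\eta\qquad\text{and}\qquad f^{(t)}\le V^{(t)}-V^{(t-1)}+2\eta\,\delta_t .
\]
\end{claim}
\begin{proof}
Write $\hat L,V,u$ for the estimate, its value, and its leader before the step, and use primes for those after it. We have $u_i=V/\hat L_i\ge V/\hat L_i'=u_i'V/V'$. Hence $u_i'-u_i\le u_i'(1-V/V')$, and so $\delta_t\le1-V/V'$. This implies the first statement.

Step~3 of the rule gives $u_i\hat c_i\le2z_i\le2\eta$, and therefore $f^{(t)}\le2\eta$. Next,
\[
V'-V~=~VV'\sum_i\Big(\frac1{\hat L_i}-\frac1{\hat L_i'}\Big)~=~\sum_iu_iu_i'\hat c_i .
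\]
Thus $f^{(t)}-(V'-V)=\sum_iu_i\hat c_i\,(u_i-u_i')\le2\eta\,\delta_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Write $\eta=\eta_k$, $W=W_k$, and $F:=\sum_{t=t_1}^{t_2}f^{(t)}$. Both $V^{(t_1-1)}$ and $V^{(t_2-1)}$ lie in $[2^k,2^{k+1})$. So Claim~\ref{claim:leader} gives $\sum_{t=t_1}^{t_2-1}\delta_t\le\ln2\le1$ and $\delta_{t_2}\le1$. Summing the last bound of the claim, we get
\[
F\le V^{(t_2)}-V^{(t_1-1)}+4\eta .
\]
If for the final step we instead use $f^{(t_2)}\le2\eta$, we get $F\le2^k+4\eta\le\eta W^3+4\eta$. Now Lemma~\ref{lem:reduction} bounds the makespan of the load of the phase by
\[
F+\eps F+7\eta W~\le~V^{(t_2)}-V^{(t_1-1)}+4\eta+\frac4{W^2}\big(\eta W^3+4\eta\big)+7\eta W .
\]
Since $W\ge1$, the last three terms sum to at most $31\eta W$.
\end{proof}

\subsection{Bandit Feedback}\label{sec:bandit}

With bandit feedback a machine may receive load $1$ even when $x_i^{(t)}$ is tiny. Lemma~\ref{lem:phase} still applies to the phases $k\ge0$, where $\eta_k=1$. So we only need another way to raise the estimated benchmark from $V^{(0)}=1/d$ to $1$.

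We do this in \emph{sweeps}. At the start of a sweep, fix $v_i:=1/\hat L_i$ for all $i$. Call a machine \emph{active} while it has received load less than $1$ during the sweep. In each step, choose an active machine with probability proportional to $v_i$, and set $\hat c_i^{(t)}:=z_i^{(t)}/x_i^{(t)}$. The sweep ends when no machine is active. We run sweeps until one ends with $V(\hat L)\ge1$, and from then on we run the phases as before.

\begin{theorem}\label{thm:bandit}
For $\OLGC_\infty$ with bandit feedback, this algorithm guarantees $\E[\|\Lambda^{(T)}\|_\infty]\le\OPT+O(\OPT^{1/3}+\log^*d)$ for every $T$.
\end{theorem}

The following claim shows that very few sweeps are needed.

\begin{claim}\label{claim:sweep}
If a sweep starts with $1/V(\hat L)=S$ and is completed, then it ends with $1/V(\hat L)\le\ln(1+S)$.
\end{claim}
\begin{proof}
Machines become inactive one at a time. Number them in the reverse of this order and put $\sigma_j:=v_1+\dots+v_j$, so that $\sigma_0=0$ and $\sigma_d=S$. While machine $j$ is active, so are machines $1,\dots,j-1$, and hence $x_j^{(t)}\le v_j/\sigma_j$. It receives total load at least $1$, so $\hat L_j$ grows from $1/v_j$ to at least $(1+\sigma_j)/v_j$. At the end of the sweep, therefore,
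\[
\frac1{V(\hat L)}~=~\sum_j\frac1{\hat L_j}~\le~\sum_j\frac{\sigma_j-\sigma_{j-1}}{1+\sigma_j}~\le~\int_0^S\frac{ds}{1+s}~=~\ln(1+S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
We start with $S=d$. For $S\ge3$ we have $\ln(1+S)\le\log_2S$, and two sweeps take any $S\le3$ below $1$. So at most $O(\log^*d)$ sweeps are started. Each adds less than $2$ to the load of every machine, even if it is unfinished at time $T$. All later steps belong to phases $k\ge0$. Summing Lemma~\ref{lem:phase} as in Eq.~\eqref{eq:sumphases}, every run satisfies
\[
\|\Lambda^{(T)}\|_\infty\le V^{(T)}+155\,(V^{(T)})^{1/3}+O(\log^*d).
\]
The right-hand side is concave and increasing in $V^{(T)}$, so the theorem follows from Claim~\ref{claim:jensen}.
\end{proof}

\section{\texorpdfstring{$\ell_p$}{lp} Norms}\label{sec:lp}

Now let $1<p<\infty$. The $\ell_p$ norm becomes smoother as the load grows, so it needs smoothing only near the origin. We again price loads by its gradient, and we choose $x^{(t)}$ so that the charge tracks the loss of the leader in Eq.~\eqref{eq:scalar}. To treat both models together, put $D:=1$ for full feedback and $D:=d^{1/p}$ for bandit feedback.

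\begin{theorem}\label{thm:lp}
For $\OLGC_p$ with $1<p<\infty$, in either model there is an algorithm that guarantees, for every $T$,
\[
\E\big[\|\Lambda^{(T)}\|_p\big]~\le~\OPT+1+pD+(2p+q)\,D\ln(1+T).
\]
\end{theorem}

\paragraph{The Algorithm.}
We use the potential $\Psi(\Lambda):=((pD)^p+\|\Lambda\|_p^p)^{1/p}$. Fix a step. Write $\Lambda$, $\Psi$, $\hat L$, $V$, and $u=u(\hat L)$ for the values before it, and use primes for the values after it. Let $m:=x$ for full feedback and $m:=\one$ for bandit feedback. In both cases the new load satisfies $z\le m$, and $\|m\|_p\le D$. Define
\[
y_i:=\Big(\frac{\Lambda_i+m_i}{\Psi}\Big)^{p-1}\qquad\text{and}\qquad w_i:=u_i^{1+1/q}=\frac{u_iV}{\hat L_i}.
\]
The algorithm plays $x\in\Delta_d$ such that, for some $\mu>0$ and all $i$,
\begin{equation}\label{eq:lprule}
x_iy_i=\mu w_i\quad\text{(full feedback)},\qquad\qquad x_i=\Big(\frac{\mu w_i}{y_i}-\frac q{\hat L_i}\Big)^+\quad\text{(bandit feedback)}.
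\end{equation}
It then sets $\hat c_i:=z_i/x_i$. With full feedback $y_i$ depends on $x_i$, but $x_iy_i$ is strictly increasing in $x_i$. So in both cases Eq.~\eqref{eq:lprule} defines $x_i$ as a continuous function of $\mu$ that grows from $0$ to $\infty$, and some $\mu>0$ gives $\sum_ix_i=1$. In both cases $y$ is positive.

The following lemma relates the charge $\langle y,z\rangle$ to the growth of the estimated benchmark.

\begin{lemma}\label{lem:lp}
In every step, $\langle y,z\rangle\le\|y\|_q\cdot(V+qD)\cdot\ln(V'/V)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
By concavity of the $p$-th root and convexity of the $p$-th power,
\[
\Psi'-\Psi~\le~\sum_i\frac{(\Lambda_i+z_i)^p-\Lambda_i^p}{p\,\Psi^{p-1}}~\le~\langle y,z\rangle .
\]
Also $\|y\|_q=(\|\Lambda+m\|_p/\Psi)^{p-1}\le(1+D/\Psi)^{p-1}$, which implies $1/\|y\|_q\ge1-pD/\Psi$. Together with Lemma~\ref{lem:lp} and $V\ln(V'/V)\le V'-V$, this gives
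\[
(\Psi'-\Psi)-pD\cdot\frac{\Psi'-\Psi}{\Psi}~\le~(V'-V)+qD\ln(V'/V).
\]
Since $0\le\Psi'-\Psi\le\|z\|_p\le1\le\Psi$, we have $(\Psi'-\Psi)/\Psi\le2\ln(\Psi'/\Psi)$. Summing over all steps,
\[
\|\Lambda^{(T)}\|_p~\le~\Psi(\Lambda^{(T)})~\le~pD+V^{(T)}+2pD\ln\frac{\Psi(\Lambda^{(T)})}{pD}+qD\ln\frac{V^{(T)}}{V^{(0)}} .
\]
The first logarithm is at most $\ln(1+T)$ because $\Psi(\Lambda^{(T)})\le pD+T$. Taking expectations and applying Claim~\ref{claim:jensen} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $Z:=\sum_iw_i/y_i$. Since $u_i^2/w_i=u_i^{1/p}$, the Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{eq:Z}
1=\Big(\sum_iu_i\Big)^2\le Z\cdot\sum_iy_iu_i^{1/p}\le Z\cdot\|y\|_q .
\end{equation}
Put $\rho_i:=\hat c_i/\hat L_i$ and $R:=\sum_i\frac{w_i\hat c_i}{1+q\rho_i}$. We claim that
\begin{equation}\label{eq:R}
\langle y,z\rangle\le\|y\|_q\cdot(1+qD/V)\cdot R .
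\end{equation}

With full feedback, $\sum_ix_i=1$ means that $\mu=1/Z\le\|y\|_q$. Moreover $\rho_i\le1/V$, because $\hat c_i=c_i\le1$ and $\hat L_i\ge V$. Hence $\langle y,z\rangle=\mu\sum_iw_i\hat c_i\le\|y\|_q(1+q/V)R$.

With bandit feedback, H\"older's inequality gives $\sum_i1/\hat L_i\le D/V$. So $1=\sum_ix_i\ge\mu Z-qD/V$, and Eq.~\eqref{eq:Z} yields $\mu\le\|y\|_q(1+qD/V)$. Only the chosen machine $i$ contributes to $R$ and to $\langle y,z\rangle$. It has $x_i>0$ and $z_i\le1$, so
\[
R~=~\frac{w_iz_i}{x_i+qz_i/\hat L_i}~\ge~\frac{w_iz_i}{x_i+q/\hat L_i}~=~\frac{y_iz_i}{\mu}.
\]
This proves Eq.~\eqref{eq:R} in both models.

Finally, $(1+\rho_i)^q\ge1+q\rho_i$ and $\sum_iu_i(1+\rho_i)^{-q}=(V/V')^q$. Therefore
\[
R~=~\frac Vq\sum_iu_i\Big(1-\frac1{1+q\rho_i}\Big)~\le~\frac Vq\Big(1-\Big(\frac V{V'}\Big)^q\Big)~\le~V\ln\frac{V'}V .
\]
Substituting this into Eq.~\eqref{eq:R} proves the lemma.
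\end{proof}

\appendix

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold in both models, even for randomized algorithms that know $T$. Both proofs use the following two simplifications.

\paragraph{Deterministic Algorithms Suffice.}
For any algorithm, $\bar x^{(t)}:=\E[x^{(t)}]$ is a function of $c^{(1)},\dots,c^{(t-1)}$. Playing $\bar x^{(t)}$ is thus a deterministic algorithm with full feedback. Its load is $\E[\Lambda^{(T)}]$, so by Jensen's inequality its regret is no larger on any cost sequence. Against a deterministic algorithm we may draw the costs randomly and adaptively. Some outcome is then a fixed sequence whose regret is at least the expected regret.

\paragraph{Two Machines Suffice.}
Up to a stopping time $\tau\le T$, machine $1$ has a random cost $\xi_t\in\{0,1\}$ and every other machine has cost $1/4$. After $\tau$ all costs are zero. Put $b:=\frac14(d-1)^{-1/q}\le\frac14$, write $x_t$ for the share of machine $1$, and define for $t\le\tau$ the two-dimensional vectors
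\[
\lambda^{(t)}:=\sum_{s\le t}\big(x_s\xi_s,\ (1-x_s)b\big)\qquad\text{and}\qquad K^{(t)}:=\sum_{s\le t}(\xi_s,\ b).
\]
By H\"older's inequality, the loads of machines $2,\dots,d$ have $\ell_p$ norm at least $(d-1)^{-1/q}$ times their sum, and this product equals $\lambda_2^{(\tau)}$. Also $(d-1)(\tau/4)^{-q}=(b\tau)^{-q}$, so Fact~\ref{fact:V} gives $\OPT=V(K^{(\tau)})$, where $V$ is now taken in two dimensions. Hence
\begin{equation}\label{eq:two}
\Regret\ge\|\lambda^{(\tau)}\|_p-V(K^{(\tau)}).
\end{equation}

\subsection{Makespan}

\begin{proposition}\label{prop:lbinf}
Every algorithm for $\OLGC_\infty$ has regret $\Omega(\min\{T/d,(T/d)^{1/3}\})$ on some cost sequence.
\end{proposition}
\begin{proof}
The adversary stops once the two loads differ by more than $W$. Until then it makes the algorithm pay $\Omega(b/W^2)$ per step for keeping them close. Let $W:=\max\{1,(bT)^{1/3}\}$, $\kappa:=1/(320W^2)$, and $\delta_t:=x_t-1/2$. Define
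\[
Y_t:=\lambda_1^{(t)}-\lambda_2^{(t)}\qquad\text{and}\qquad G_t:=\|\lambda^{(t)}\|_1-\tfrac12\|K^{(t)}\|_1=\sum_{s\le t}\delta_s(\xi_s-b).
\]
We have $2\|\lambda^{(t)}\|_\infty=\|\lambda^{(t)}\|_1+|Y_t|$, and Eq.~\eqref{eq:scalar} gives $V(K)\le\|K\|_1/4$. So Eq.~\eqref{eq:two} implies $2\,\Regret\ge G_\tau+|Y_\tau|$.

Let $\tau$ be the first $t$ with $|Y_t|>W$, or $T$ if there is none. In step $t\le\tau$, draw $\xi_t\in\{0,1\}$ with mean $b(1+a_t)$, where $a_t:=-4\kappa Y_{t-1}-\kappa/4$. Since $|a_t|\le5\kappa W\le1/2$, the variance of $\xi_t$ is at least $b/4$. Let $\E_t$ denote expectation given the steps before $t$. Then
\begin{gather*}
\E_t[G_t-G_{t-1}]=b\,\delta_ta_t,\qquad\qquad\E_t[Y_t-Y_{t-1}]=b\,(2\delta_t+x_ta_t),\\
\E_t[(Y_t-Y_{t-1})^2]\ge x_t^2\cdot\frac b4\ge\Big(\frac14+\delta_t\Big)\frac b4 .
\end{gather*}
For the potential $\Phi_t:=G_t+\kappa Y_t^2$, these combine to give
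\[
\E_t[\Phi_t-\Phi_{t-1}]~\ge~b\,\delta_t\Big(a_t+4\kappa Y_{t-1}+\frac\kappa4\Big)+2\kappa b\,Y_{t-1}x_ta_t+\frac{\kappa b}{16}~\ge~\kappa b\Big(\frac1{16}-10\kappa W^2\Big)~=~\frac{\kappa b}{32},
\]
because the first bracket vanishes by the choice of $a_t$. Thus $\E[\Phi_\tau]\ge\kappa b\,\E[\tau]/32$.

Since $|Y_\tau|\le W+1\le2W$, we have $\kappa Y_\tau^2\le|Y_\tau|/2$. In every outcome, $\tau=T$ or $|Y_\tau|>W$. Therefore
\[
2\,\E[\Regret]~\ge~\E\Big[\Phi_\tau+\frac{|Y_\tau|}2\Big]~\ge~\E\Big[\frac{\kappa b\tau}{32}+\frac{|Y_\tau|}2\Big]~\ge~\min\Big\{\frac{\kappa bT}{32},\frac W2\Big\}.
\]
This is $\Omega(\min\{bT,(bT)^{1/3}\})$, and $b\ge1/(4d)$.
\end{proof}

\subsection{\texorpdfstring{$\ell_p$}{lp} Norms}

\begin{proposition}\label{prop:lbp}
Let $1<p<\infty$ and $T\ge d$. Every algorithm for $\OLGC_p$ has regret $\Omega_p(\log T)$ on some cost sequence.
\end{proposition}
\begin{proof}
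We let the mean cost of machine $1$ follow a slowly moving martingale, and we linearize the regret at its current value. For $r>0$, define
\[
y(r):=\frac{(1,\,r)}{(1+r^q)^{1/q}},\qquad w_j(r):=y_j(r)^{q+1},\qquad G(r,\lambda,K):=\langle y(r),\lambda\rangle-\langle w(r),K\rangle .
\]
Since $y_1^q+y_2^q=1$, H\"older's inequality gives $\langle y,\lambda\rangle\le\|\lambda\|_p$, and Eq.~\eqref{eq:scalar} with $u_j=y_j^q$ gives $\langle w,K\rangle\ge V(K)$. So by Eq.~\eqref{eq:two}, $\Regret\ge G(r,\lambda^{(\tau)},K^{(\tau)})$ for every $r>0$. We also have
\begin{equation}\label{eq:indiff}
r\,y_1(r)~=~y_2(r)~=~r\,w_1(r)+w_2(r).
\end{equation}
On $[1/8,7/8]$ the functions $y_j$ and $w_j$ are smooth, and $y_1'<0$. Let $M>0$ bound the absolute values of their second derivatives there, and let $\gamma>0$ be the minimum of $|y_1'|$ there. Put $\kappa:=\min\{1/8,\gamma/(448M)\}$. These three constants depend only on $p$.

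Start with $r_0:=1/2$. In step $t$, draw $\xi_t\in\{0,1\}$ with mean $b\,r_{t-1}$, and set
\[
r_t:=r_{t-1}+\alpha_t(\xi_t-b\,r_{t-1}),\qquad\text{where}\quad\alpha_t:=\frac\kappa{1+bt}.
\]
Let $\tau$ be the first $t$ with $|r_t-1/2|>1/4$, or $T$ if there is none. For $t\le\tau$ we have $r_{t-1}\in[1/4,3/4]$ and $r_t\in[1/8,7/8]$, and the conditional variance $\sigma_t^2$ of $\xi_t$ lies in $[b/8,b]$. As $r_t$ is a martingale, $\E[(r_\tau-1/2)^2]\le\sum_tb\,\alpha_t^2\le\kappa^2$. Chebyshev's inequality now gives $\Pr[\tau=T]\ge3/4$.

Write $G_t:=G(r_t,\lambda^{(t)},K^{(t)})$, so that $G_0=0$. Since $0\le\lambda^{(t)}\le K^{(t)}$, Taylor's theorem gives, for $t\le\tau$,
\[
G_t~\ge~G(r_{t-1},\lambda^{(t)},K^{(t)})+(r_t-r_{t-1})\,\partial_rG(r_{t-1},\lambda^{(t)},K^{(t)})-M(r_t-r_{t-1})^2\,\|K^{(t)}\|_1 .
\]
We bound the expectations of the three terms given the steps before $t$.

By Eq.~\eqref{eq:indiff}, the first term has expectation $G_{t-1}$, whatever $x_t$ is.

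In the second term, $\partial_rG$ is an affine function of $\xi_t$ with slope
\[
x_ty_1'-w_1'~=~|y_1'|\cdot\big((q+1)y_1^q-x_t\big)~\ge~\gamma/7 .
\]
Here all functions are evaluated at $r_{t-1}$, and we used $q\ge1$ and $y_1^q=1/(1+r_{t-1}^q)\ge4/7$. So this term has expectation at least $\alpha_t\sigma_t^2\gamma/7\ge\gamma b\alpha_t/56$.

The third term has expectation at least $-Mb\alpha_t^2(\|K^{(t-1)}\|_1+2)$. Each step adds at most $2b$ to $\|K\|_1$ in expectation. So, restricted to the event $t\le\tau$, its unconditional expectation is at least $-2Mb\alpha_t^2(1+bt)=-2M\kappa b\alpha_t$.

Summing over $t$ and using $\Pr[t\le\tau]\ge3/4$, we obtain
\[
\E[\Regret]~\ge~\E[G_\tau]~\ge~\Big(\frac34\cdot\frac\gamma{56}-2M\kappa\Big)\sum_{t=1}^Tb\,\alpha_t~\ge~\frac{\gamma\kappa}{112}\sum_{t=1}^T\frac b{1+bt}~\ge~\frac{\gamma\kappa}{224}\ln(1+bT).
\]
Finally, $T\ge d$ implies $bT\ge T^{1/p}/4$, and hence $\ln(1+bT)\ge\frac1{4p}\ln T$.
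\end{proof}

\end{document}
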